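\documentclass[12pt,reqno]{amsart}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\MM}{\mathcal{M}}
\newcommand{\Mb}{\overline{\mathcal{M}}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\TV}{TV}

\title[A width hierarchy for decomposable CSmodels]{A width hierarchy for decomposable context-specific models with hidden variables}
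\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The decomposable context-specific models of Alexandr, Duarte and Vill share many properties with decomposable graphical models. We show that they do not share the reduction to a tree by hidden variables, and we measure the failure. The \emph{width} of a model is the largest number of variables in a stage-defining context. For every $k$ and infinitely many $n$ we construct a distribution on $n$ variables, with state spaces of size polynomial in $n$, that lies in a decomposable context-specific model of width $k+1$ with at most $n^9$ parameters. Every decomposable context-specific model of width $k$ that approximates it within total variation distance $0.99$ has $n^{\Omega_k(n^{1/k})}$ parameters, even if arbitrary discrete hidden variables are allowed. For fixed $k$ this is optimal up to the constant in the exponent: with hidden variables, any model on $n$ variables with $N$ parameters can be reduced to width $k$ using $N^{O(kn^{1/k})}$ parameters.
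\end{abstract}

\maketitle

\section{Introduction}

A discrete DAG model describes the joint distribution of $(X_1,\ldots,X_p)$ by one conditional distribution for each variable and each outcome of its parents. The model is \emph{decomposable} when the DAG is perfect, meaning that any two parents of a vertex are adjacent. Decomposable models owe their role in probabilistic inference to the junction tree \cite{LS88,L96}. If one hidden variable is introduced for each clique, then any distribution in the model becomes a marginal of a model in which every variable has at most one parent, and the number of parameters grows only polynomially.

Context-specific independence allows the relevant parents of a variable to depend on the outcomes of other variables \cite{BFGK96}. In a \emph{CStree} \cite{DS21}, the outcomes of the predecessors of each variable are partitioned into \emph{stages}. A stage is obtained by fixing some of the predecessors, and it carries one conditional distribution. Alexandr, Duarte and Vill \cite{ADV24} define \emph{decomposable CSmodels} to be the models of balanced CStrees (Section~\ref{sec:cstrees}). They prove that these models have Markov bases given by saturated independence statements, and that each is an intersection of decomposable DAG models attached to contexts.

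This article asks whether the analogy extends to the junction tree. The \emph{width} of a CStree is the largest number of variables fixed by a stage, and its \emph{size} is its number of parameters. Width generalizes the maximal in-degree of a DAG, and it is the sparsity parameter used to learn CStrees in \cite{RMS24}. The junction tree reduces every decomposable DAG model to width one. For decomposable CSmodels one might hope for width two, with one variable to select a tree and one to serve as the parent, or at least for some constant. Our first theorem shows that no constant suffices, and that even a reduction by one can be exponentially expensive.

\begin{theorem}[Width hierarchy]\label{thm:intro-lower}
For every $k\ge 1$ and infinitely many $n$ there is a balanced CStree on $n$ variables, of width $k+1$ and size at most $n^9$, whose model contains a distribution $f$ with the following property. If a distribution in the model of a balanced CStree $\TT$ of width at most $k$ has a marginal within total variation distance $0.99$ of $f$, then $\TT$ has size at least
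\[
n^{\,n^{1/k}/(320(k+2)^9)}.
\]
\end{theorem}

The tree $\TT$ may have any number of hidden variables, with any finite state spaces, and it may order the variables in any way. The distribution $f$ is explicit and needs no hidden variables. Its state spaces grow polynomially with $n$. The second theorem shows that, for fixed $k$, no example of polynomial size does better, except for the constant in the exponent.

\begin{theorem}\label{thm:intro-upper}
Let $f$ be a marginal, on $n\ge2$ variables, of a distribution in the closed model of a balanced CStree of size $N$. For every $k\ge1$, it is also a marginal of a distribution in the closed model of a balanced CStree of width at most $k$ and size at most $N^{10kn^{1/k}}$.
\end{theorem}

Here the closed model is the one in which parameters may be zero. It follows from the two bounds that width $\Theta(\log n/\log\log n)$ is sufficient, and in the worst case necessary, to represent a decomposable CSmodel of polynomial size in quasi-polynomial size (Corollary~\ref{cor:threshold}).

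The closest previous work concerns sum-product networks and their Boolean analogues. Models of width one with hidden variables are latent forests, which correspond to circuits that follow one fixed tree on the variables. Such \emph{structured} circuits are known to be exponentially weaker than unstructured ones in the Boolean setting, see \cite{PD10} and \cite[Proposition 3.11]{ACMS20}. Arithmetic and probabilistic lower bounds appear in \cite{dCM21,ZLZL26}. The case $k=1$ of Theorem~\ref{thm:intro-lower} is a version of these results. Their proofs use a single cut of the variables that is valid throughout the circuit, and such a cut need not exist in width two.

A second line of work separates multilinear circuits of product depth $k$ and $k+1$ \cite{RY09,MM14,CELS18}. Nested mixtures are familiar hard examples in that setting, and ours is also a nested mixture. Those lower bounds do not apply here, because small width does not force small depth. A hidden Markov chain has width one, whereas iterated matrix multiplication is hard for multilinear formulas of small depth \cite{CLS19}. Theorem~\ref{thm:intro-lower} handles models that both change their graph with the context and have unbounded depth. We know of no earlier bound of this kind for any $k\ge2$. Theorem~\ref{thm:intro-upper}, on the other hand, is an application of classical depth reduction \cite{VSBR83,RY08,T15}, which was used for probabilistic circuits in \cite{YZ24}.

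The idea of the lower bound is as follows. A balanced CStree of width $k$ assigns to each outcome a graph of treewidth at most $k$. Changing one variable can create an edge only between two neighbors of that variable. Our distribution regroups its variables $k$ times in succession, and each regrouping forces the connections within a group to acquire new neighbors. After $k$ rounds, a graph of treewidth $k$ has room to connect only a few of the groups disjointly. All the others must communicate through a small set of variables.

Section~\ref{sec:prelim} recalls CStrees and describes the graphs attached to their outcomes. The distribution $f$ is constructed in Section~\ref{sec:construction}. Section~\ref{sec:combinatorics} contains the graph-theoretic part of the argument, and Section~\ref{sec:main} proves both theorems. All proofs are included, and they use only elementary graph theory and probability.

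\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Write $[p]=\{1,\ldots,p\}$. The variable $X_v$ takes values in $[d_v]$, where $d_v\ge2$, and we often identify it with its index $v$. For $W\subseteq[p]$ let $\RR_W=\prod_{v\in W}[d_v]$, and let $\RR=\RR_{[p]}$. The restriction of an outcome $x\in\RR$ to $W$ is $x_W$. A \emph{context} is an element of some $\RR_W$, and an outcome \emph{satisfies} the context if it restricts to it. The total variation distance of two distributions is $\TV(f,g)=1-\sum_x\min(f(x),g(x))$.

All DAGs have vertex set $[p]$, with edges directed from smaller to larger vertices. Adjacency, connectedness and components refer to the underlying undirected graph. Connected sets are nonempty.

\subsection{CStrees, size and width}\label{sec:cstrees}
We use the following form of the definitions in \cite[Section 2]{ADV24}.

\begin{definition}
A \emph{CStree} $\TT$ consists of a partition of $\RR_{[v-1]}$ for each $v\in[p]$, whose parts are called the \emph{stages} of $X_v$. Each stage is required to have the form $S=\{y\in\RR_{[v-1]}:y_C=x_C\}$ for a context $x_C$, its \emph{stage-defining context}. A stage $S$ of $X_v$ has one \emph{label} $\theta_{S,a}$ for each $a\in[d_v]$. The \emph{size} of $\TT$ is the number of labels, and its \emph{width} is the largest $|C|$ that occurs.
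\end{definition}

For $x\in\RR$ put $\theta_v(x)=\theta_{S,x_v}$, where $S$ is the stage of $X_v$ containing $x_{[v-1]}$. The model $\MM(\TT)$ consists of the distributions
\[
g(x)=\prod_{v\in[p]}\theta_v(x)
\]
obtained by giving the labels positive values that sum to one in each stage. Allowing nonnegative values gives the \emph{closed model} $\Mb(\TT)$. We say that $\TT$ \emph{represents} $f$ if $f$ is the marginal of some $g\in\Mb(\TT)$ on a subset of the variables. These variables may occupy any positions in the ordering, and the others are \emph{hidden}. A CStree of size $N$ satisfies $\sum_v d_v\le N$.

Regard the labels as indeterminates. For $y\in\RR_{[v]}$, let $t(y)$ be the sum of $\prod_{u>v}\theta_u(x)$ over all outcomes $x$ extending $y$.

\begin{definition}
A CStree is \emph{balanced} if $t(ya)\,t(y'a')=t(ya')\,t(y'a)$ whenever $y,y'$ lie in the same stage of a variable $X_v$ and $a,a'\in[d_v]$. The model of a balanced CStree is a \emph{decomposable CSmodel}.
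\end{definition}

\begin{example}[The junction tree]
A DAG gives a CStree in which the stages of $X_v$ are defined by the outcomes of its parents $\pa(v)$. This CStree is balanced exactly when the DAG is perfect \cite{DS23}. In that case introduce a hidden variable $H_v$ recording $X_{\pa(v)\cup\{v\}}$ for each $v$. If $j$ is the largest parent of $v$, then $H_j$ determines $X_{\pa(v)}$. Hence $H_v$ can be generated from $H_j$ alone, and $X_v$ from $H_v$ alone. This replaces a CStree of size $N$ by one of width at most one and size at most $2N^2$.
\end{example}

We will specify stages by rules that read earlier variables one at a time, where the choice of the next variable may depend on the values already read. The possible records of such a rule are contexts, and every outcome satisfies exactly one of them. So such rules always define a CStree.

\subsection{Local DAGs}
For $x\in\RR$, let $\pa_x(v)$ be the set of variables fixed by the stage of $X_v$ that contains $x_{[v-1]}$. The \emph{local DAG} $G_x$ is the DAG with these parent sets; compare the context-specific graphs of \cite{PNKC15}. Write $\cl_x(K)$ for the set of vertices that lie in $K$ or have a neighbor in $K$ in $G_x$.

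\begin{example}
The balanced CStree in \cite[Example 3.6]{ADV24} has four binary variables and width two. Every local DAG contains $1\to2$, $1\to3$ and $1\to4$. One value of $X_1$ adds the edge $2\to4$, and the other adds $3\to4$. Both local DAGs are perfect, although their union is not.
\end{example}

In a DAG, let $D(v)$ be the component of $v$ in the subgraph induced on $\{v,\ldots,p\}$. For $G_x$ we write $D_x(v)$.

\begin{lemma}\label{lem:boundary}
In a perfect DAG, the vertices outside $D(v)$ with a neighbor in $D(v)$ are exactly the parents of $v$.
\end{lemma}
\begin{proof}
Every parent is such a vertex. Conversely, any such vertex $w$ satisfies $w<v$. Take a shortest path from $w$ to $v$ whose other vertices lie in $D(v)$. If it had interior vertices, its largest vertex would be interior. The two neighbors of that vertex on the path would be its parents, hence adjacent, and the path could be shortened.
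\end{proof}

\begin{lemma}\label{lem:local}
Suppose that all local DAGs of $\TT$ are perfect.
\begin{enumerate}
\item If $x$ and $y$ agree outside $K$, then every edge that belongs to exactly one of $G_x$ and $G_y$ has both ends in $\cl_x(K)$.
\item For $W\subseteq[p]$, the vertex sets of the components of $G_x-W$ depend only on $x_W$.
\item On the outcomes satisfying a context $x_W$, each $\theta_v$ is constant or depends only on the variables in one of these components. If $v\notin W$, this is the component of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose first that $x$ and $y$ differ only at $w$. If $w\notin\pa_x(v)$, then $x_{[v-1]}$ and $y_{[v-1]}$ lie in the same stage, so $\pa_y(v)=\pa_x(v)$. The same holds with $x$ and $y$ exchanged. Hence $w$ has the same neighbors in both graphs. If $u\in\pa_x(v)\setminus\pa_y(v)$, then $w\in\pa_x(v)$ and $u\ne w$, so $u$ is adjacent to $w$ by perfectness. Thus every edge that changes joins two neighbors of $w$.

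For (1), pass from $x$ to $y$ one coordinate of $K$ at a time. No step changes an edge at a vertex outside the current set $\cl(K)$, and the same is true of the reverse step. So this set stays the same throughout, and (1) follows. For (2), change one coordinate $w\notin W$ at a time. The ends of an edge that changes in $G_x-W$ are connected through $w$ both before and after the step.

For (3), the label $\theta_v(x)$ is shared by all outcomes that agree with $x$ on the clique $Q_x=\pa_x(v)\cup\{v\}$. The set $Q_x\setminus W$ is empty or lies in one component. If $v\notin W$, that is the component of $v$. Now let $v\in W$. If all outcomes satisfying the context use the same stage of $X_v$, then $\theta_v$ is constant. Otherwise, any two of the stages they use are disjoint, so they give different values to a common variable. That variable lies outside $W$. Hence all the sets $Q_x\setminus W$ lie in the same component.
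\end{proof}

The next criterion is a tool for the rest of the paper. It is closely related to \cite[Theorems 3.2, 4.4 and 4.5]{ADV24}, and we give a direct proof.

\begin{lemma}\label{lem:balanced}
A CStree is balanced if and only if all its local DAGs are perfect.
\end{lemma}
\begin{proof}
Let $\TT$ be balanced, and suppose that $i<j$ lie in $\pa_x(v)$ while $i\notin\pa_x(j)$. Choose new values for $X_i$ and $X_j$. Let $x^i$, $x^j$ and $x^{ij}$ be obtained from $x$ by making one or both changes. The prefixes of length $j-1$ of $x$ and $x^i$ share a stage, so
\[
t(x_{[j]})\,t(x^{ij}_{[j]})=t(x^j_{[j]})\,t(x^i_{[j]}).
\]
For each $u>j$, set the labels $\theta_{S,a}$ of $X_u$ with $a\ne x_u$ to zero. If $u\ne v$, set its remaining labels to one. The identity becomes $\theta_v(x)\theta_v(x^{ij})=\theta_v(x^j)\theta_v(x^i)$. Hence the indeterminate $\theta_v(x)$ equals $\theta_v(x^i)$ or $\theta_v(x^j)$. This contradicts $i,j\in\pa_x(v)$.

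Conversely, let all local DAGs be perfect, and let $S$ be a stage of $X_v$ with context $x_C$. For outcomes $x$ satisfying this context, $D_x(v)$ is a component of $G_x-C$ by Lemma~\ref{lem:boundary}. By Lemma~\ref{lem:local}(2), it is a set $D_S$ depending only on $S$. For $u>v$, Lemma~\ref{lem:local}(3) shows that $\theta_u$ depends only on variables in $D_S$ if $u\in D_S$, and only on variables outside $D_S$ otherwise. For $y\in S$, the sum defining $t(ya)$ is therefore the product of a polynomial depending only on $a$ and one depending only on $y$. So $\TT$ is balanced.
\end{proof}

\begin{definition}
For a balanced CStree and a context $x_W$, let $\Pi(x_W)$ be the partition of $[p]$ into the components of $G_x-W$ and the singletons $\{w\}$ with $w\in W$.
\end{definition}

Lemma~\ref{lem:local}(3) immediately gives the following.

\begin{corollary}\label{cor:independent}
Let $\TT$ be balanced and $g\in\Mb(\TT)$. Conditionally on a context $x_W$ of positive probability, the classes of $\Pi(x_W)$ are mutually independent under $g$.
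\end{corollary}

\section{A decomposable CSmodel with $k$ levels of selectors}\label{sec:construction}

Fix $k\ge1$ and a prime $q$, and put $c=k+2$. Our distribution has two kinds of variables. The selectors determine a partition of the data variables into groups of size $c$, and the members of each group take a common random value.

There is a \emph{data variable} $Y_{u,i}$ with values in $\F_q$ for each $u\in\F_q^k$ and $i\in[c]$. There is a \emph{selector} $A_b$ for each word $b$ over $\F_q$ of length at most $k-1$, including the empty word. If $b$ has length less than $k-1$, then $A_b$ takes values in $\F_q$. If $b$ has length $k-1$, then the values of $A_b$ are the $c$-tuples of affine bijections of $\F_q$. The total number of variables is $n=cq^k+(q^k-1)/(q-1)$, so
\begin{equation}\label{eq:n}
q^k\le n\le(k+3)q^k\le(4q)^k.
\end{equation}

Given values of the selectors, define the \emph{address} $b_1\cdots b_{k-1}$ of $u\in\F_q^k$ recursively by
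\[
b_\ell=u_\ell+A_{b_1\cdots b_{\ell-1}}\,u_{\ell+1}.
\]
The \emph{block} $B_b$ consists of the points whose address begins with $b$. If $b$ has length $\ell-1$, we say that $B_b$ has \emph{level} $\ell$ and that $A_b$ is its selector. This block is an affine subspace with free coordinates $u_\ell,\ldots,u_k$. It is determined by $b$ and the values of the selectors at the proper prefixes of $b$.

For $\ell<k$, the value $A_b=a$ divides $B_b$ into the $q$ \emph{children}
\[
B_{b\beta}=\{u\in B_b:u_\ell+au_{\ell+1}=\beta\},\qquad \beta\in\F_q.
\]
For $\ell=k$, the value $A_b=(\pi_1,\ldots,\pi_c)$ divides the $cq$ data variables over the line $B_b$ into the $q$ \emph{groups}
\[
\{Y_{u,i}: i\in[c],\ u\in B_b,\ u_k=\pi_i(j)\},\qquad j\in\F_q.
\]
Each group has exactly one member for each $i\in[c]$.

\begin{definition}
Under the distribution $f_{k,q}$, the selectors are independent and uniform. Given the selectors, the groups receive independent uniform values in $\F_q$, and each data variable equals the value of its group.
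\end{definition}

\begin{example}
For $k=2$ there are four data variables over each point of the plane $\F_q^2$. The first selector chooses a direction and cuts the plane into $q$ parallel lines. Each line has its own selector, which arranges the $4q$ variables over that line into $q$ quadruples.
\end{example}

\begin{proposition}\label{prop:small}
There is a balanced CStree $\TT_{k,q}$ on these $n$ variables, of width $k+1$ and size at most $n^9$, with $f_{k,q}\in\Mb(\TT_{k,q})$.
\end{proposition}
\begin{proof}
List the selectors by increasing length of their words, then the variables $Y_{u,1}$, and then the other data variables. The stage of $A_b$ is found by reading the selectors at the proper prefixes of $b$. The stage of $Y_{u,1}$ is found by reading the $k$ selectors at the prefixes of the address of $u$, in order. For $i\ge2$, the stage of $Y_{u,i}$ is found by reading these $k$ selectors and then the member $Y_{u',1}$ of its group. Let each such $Y_{u,i}$ copy $Y_{u',1}$, and give all other stages the uniform distribution. This produces $f_{k,q}$.

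The selectors at the prefixes of one word are pairwise adjacent in every local DAG, and $u'$ has the same address as $u$. So all local DAGs are perfect, and Lemma~\ref{lem:balanced} applies. Each variable has at most $q^{k-1}q^{2c}q^2=q^{3k+5}\le n^8$ labels.
\end{proof}

We now show that a random value of a selector scatters any partition that was fixed in advance. The \emph{density} in a block $B$ of a set of variables is the fraction of the $c|B|$ data variables over $B$ that it contains. A partition of a set containing all data variables is \emph{$\delta$-fine on $B$} if each class has density at most $\delta$ in $B$. A set is \emph{rainbow} for partitions $\Pi_1,\ldots,\Pi_k$ if no two of its elements share a class in any of them. Put
\[
\eps=\frac1{2k^2c^2}.
\]

\begin{definition}
Let $B$ be a block of level $\ell$, and let $\Pi_1,\ldots,\Pi_\ell$ be partitions that are $\ell\eps$-fine on $B$. If $\ell<k$, a value of the selector of $B$ is \emph{good} when it gives at least $q/2$ children on which all these partitions are $(\ell+1)\eps$-fine. If $\ell=k$, a value is \emph{good} when it gives at least $q/2$ rainbow groups.
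\end{definition}

\begin{lemma}\label{lem:good}
Let $q\ge c^{22}$. For fixed $B$ and $\Pi_1,\ldots,\Pi_\ell$ as above, a uniformly random value of the selector is good with probability at least $1-q^{-1/2}$.
\end{lemma}
\begin{proof}
Let $\ell<k$, and choose $a,\beta\in\F_q$ independently and uniformly. Fix a class of density $\rho$ in $B$. For $z\in\F_q^2$, let $\phi(z)\in[0,1]$ be its density over the points of $B$ with $(u_\ell,u_{\ell+1})=z$. Its density in the child given by $a$ and $\beta$ is $q^{-1}\sum_z\phi(z)I_z$, where $I_z$ is the indicator of $z_1+az_2=\beta$. We have $\mathbb E I_z=1/q$, and $\mathbb E I_zI_{z'}\le1/q^2$ for $z\ne z'$. So this density has mean $\rho$ and variance at most $q^{-3}\sum_z\phi(z)^2\le\rho/q$. By Chebyshev's inequality, it exceeds $\rho+\eps$ with probability at most $\rho/(\eps^2q)$.

The densities of the classes of one partition sum to one. Hence some partition fails to be $(\ell+1)\eps$-fine on the child with probability at most $k/(\eps^2q)$. By Markov's inequality, the fraction of values $a$ that are not good is at most $2k/(\eps^2q)\le8c^9/q$.

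Let $\ell=k$. For fixed $j$, the $c$ members of the $j$th group lie over independent uniform points of $B$. For a class $P$, let $\rho_i(P)$ be the fraction of the points $u\in B$ with $Y_{u,i}\in P$. Let $\rho(P)=c^{-1}\sum_i\rho_i(P)\le k\eps$ be its density. The probability $\mu$ that the group is not rainbow satisfies
\[
\mu\le\sum_{h=1}^k\sum_{P\in\Pi_h}\sum_{i<i'}\rho_i(P)\rho_{i'}(P)
\le\frac{c^2}2\sum_{h=1}^k\sum_{P\in\Pi_h}\rho(P)^2\le\frac{c^2k^2\eps}2=\frac14.
\]
For $j\ne j'$, the pairs $(\pi_i(j),\pi_i(j'))$ are independent and uniform among pairs of distinct elements. So both groups fail to be rainbow with probability at most $(1-1/q)^{-c}\mu^2\le(1+2c/q)\mu^2$. The number of groups that are not rainbow thus has mean at most $q/4$ and variance at most $q\mu+2cq\mu^2\le cq/4$. It exceeds $q/2$ with probability at most $4c/q$.

Both bounds are at most $q^{-1/2}$, since $c\ge3$ and $q\ge c^{22}$.
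\end{proof}

\section{Combinatorial properties of CStrees of small width}\label{sec:combinatorics}

\subsection{Connected sets in perfect DAGs}
The next lemma records two standard facts about graphs of treewidth at most $k$. For the second, see \cite{RS86}. Both follow quickly from Lemma~\ref{lem:boundary}.

\begin{lemma}\label{lem:treewidth}
Let $G$ be a perfect DAG in which every vertex has at most $k$ parents.
\begin{enumerate}
\item Among $m$ pairwise disjoint connected sets, at most $km$ pairs are joined by an edge.
\item If a family $\HH$ of connected sets has no $r+1$ pairwise disjoint members, then some set of at most $(k+1)r$ vertices meets every member of $\HH$.
\end{enumerate}
\end{lemma}
\begin{proof}
A connected set with smallest vertex $v$ lies in $D(v)$.

(1) Let $H$ and $H'$ be two of the sets, joined by an edge, with $\min H'<\min H=v$. By Lemma~\ref{lem:boundary}, the set $H'$ meets $D(v)\cup\pa(v)$. It is connected and not contained in $D(v)$, so it meets $\pa(v)$. By disjointness, each $H$ has at most $k$ such partners $H'$.

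(2) We use induction on $r$, the case of an empty family being trivial. Choose $H\in\HH$ with $v=\min H$ as large as possible, and consider the members that avoid $\pa(v)\cup\{v\}$. If one of them met $D(v)$, it would lie in $D(v)\setminus\{v\}$, against the choice of $H$. So they are all disjoint from $H$, and no $r$ of them are pairwise disjoint. Apply the induction hypothesis to them and add $\pa(v)\cup\{v\}$.
\end{proof}

\subsection{Separating all rainbow sets}
The following proposition is the main step of the lower bound. It concerns $k$ partitions, each chosen with knowledge of the values of the variables removed earlier, but without knowledge of the values of the variables it removes itself.

\begin{proposition}\label{prop:separate}
Let $\TT$ be a balanced CStree of width at most $k$, and let $x\in\RR$. Let $K_1,\ldots,K_k\subseteq[p]$ be pairwise disjoint, and put $W_\ell=K_1\cup\cdots\cup K_\ell$ and $W_0=\varnothing$. For each $\ell\in[k]$, let $z^\ell$ be an outcome that agrees with $x$ on $W_{\ell-1}$, and put $\Pi_\ell=\Pi(z^\ell_{W_\ell})$. Then there is a set $W$ with
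\[
|W|\le(k^2+k+1)|W_k|
\]
such that no class of $\Pi(x_W)$ contains a set of $k+2$ variables that is rainbow for $\Pi_1,\ldots,\Pi_k$.
\end{proposition}

We say that an edge \emph{crosses} a partition if its ends lie in different classes.

\begin{lemma}\label{lem:tree}
Let $F$ be a tree containing $k+2$ vertices that form a rainbow set for $\Pi_1,\ldots,\Pi_k$. Then $F$ has an edge $e$ such that, for every $\ell$, each component of $F-e$ contains an end of an edge of $F$ that crosses $\Pi_\ell$.
\end{lemma}
\begin{proof}
Call the $k+2$ vertices terminals. A subtree with two terminals contains an edge crossing each $\Pi_\ell$. So we are done if some edge has two terminals on each side.

Otherwise, direct every edge towards the side with at least $k+1$ terminals, and let $w$ be a sink. Each component of $F-w$ contains at most one terminal. In each partition, at most one terminal shares a class with $w$. Hence some terminal $u$ shares a class with $w$ in none of them. Let $e$ be the first edge of the path from $w$ to $u$. This path crosses every $\Pi_\ell$, and each of its edges has an end in the component of $F-e$ containing $u$. The other component contains $k+1\ge2$ terminals.
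\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:separate}]
We first claim that if an edge of $G_x-W_k$ crosses $\Pi_\ell$, then both of its ends have a neighbor in $K_\ell$ in $G_x$. Let $y$ agree with $z^\ell$ on $K_\ell$ and with $x$ elsewhere. Then $y$ and $z^\ell$ agree on $W_\ell$, so $\Pi(y_{W_\ell})=\Pi_\ell$. The edge is therefore absent from $G_y$. By Lemma~\ref{lem:local}(1), its ends lie in $\cl_x(K_\ell)$. They do not lie in $K_\ell$, which proves the claim.

Let $\HH$ be the family of connected sets of $G_x-W_k$ that contain a rainbow set of size $k+2$. Suppose that $\HH$ has $r$ pairwise disjoint members. Apply Lemma~\ref{lem:tree} to a spanning tree of each, cutting it into two connected halves that are joined by an edge. By the claim, each half has a neighbor in each of the $k$ disjoint sets $K_1,\ldots,K_k$.

Together with the singletons of $W_k$, the halves form $2r+|W_k|$ pairwise disjoint connected sets of $G_x$. At least $(2k+1)r$ pairs of these sets are joined by an edge. Lemma~\ref{lem:treewidth}(1) gives
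\[
(2k+1)r\le k(2r+|W_k|),
\]
so $r\le k|W_k|$. By Lemma~\ref{lem:treewidth}(2), some set $Z$ of at most $k(k+1)|W_k|$ vertices meets every member of $\HH$. Put $W=W_k\cup Z$. A class of $\Pi(x_W)$ containing a rainbow set of size $k+2$ would be a member of $\HH$ that avoids $Z$.
\end{proof}

\section{The cost of reducing the width}\label{sec:main}

We prove the following precise form of Theorem~\ref{thm:intro-lower}. As before, $c=k+2$.

\begin{theorem}\label{thm:lower}
Let $k\ge1$, and let $q\ge c^{22}$ be prime. Let $\TT$ be a balanced CStree of width at most $k$ and size $N$ that represents a distribution $f'$ with $\TV(f_{k,q},f')\le1-2q^{-1/2}$. Then
\[
N\ge q^{\,q/(40c^8)}.
\]
\end{theorem}

\subsection{Setup}\label{sec:setup}
Let $\TT$ be as in the theorem. Its variables include the selectors and the data variables. We describe a search that, given an outcome $x$ of all variables of $\TT$, tries to find a short context that separates many groups.

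First we fix a rule for cutting a block. Let a context $x_W$ and a block $B$ be given. Let $z$ extend $x_W$ by the value $1$ in every other coordinate. Consider the connected sets of $G_z-W$ whose density in $B$ exceeds $\eps$. Fewer than $1/\eps$ of them can be pairwise disjoint. By Lemma~\ref{lem:treewidth}(2), we can choose a set $K\subseteq[p]\setminus W$ that meets all of them, with $|K|\le(k+1)/\eps$. A singleton has density at most $1/(cq)\le\eps$, so the partition $\Pi(z_{W\cup K})$ is $\eps$-fine on $B$. Make one such choice for each pair $(x_W,B)$. We call $K$, together with this partition, the \emph{cut} of $B$ given $x_W$.

The search on $x$ constructs blocks $B_1\supset\cdots\supset B_k$, where $B_\ell$ has level $\ell$. Put $W_0=\varnothing$. Once $B_\ell$ is chosen, let $(K_\ell,\Pi_\ell)$ be the cut of $B_\ell$ given $x_{W_{\ell-1}}$, and put $W_\ell=W_{\ell-1}\cup K_\ell$. We maintain two properties: the partitions $\Pi_1,\ldots,\Pi_\ell$ are $\ell\eps$-fine on $B_\ell$, and the value in $x$ of the selector of $B_\ell$ is good for them.
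\begin{enumerate}
\item Start with $B_1=\F_q^k$. The search \emph{fails at the root} if the value of its selector is not good for $\Pi_1$.
\item Suppose that $B_\ell$ has been chosen and $\ell<k$. Call a child of $B_\ell$ a \emph{candidate} if $\Pi_1,\ldots,\Pi_\ell$ are $(\ell+1)\eps$-fine on it. There are at least $q/2$ candidates. For each candidate $B$, let $\Pi_B$ be the partition in its cut given $x_{W_\ell}$. Let $B_{\ell+1}$ be the first candidate $B$, in a fixed order of $\F_q$, whose selector has a value that is good for $\Pi_1,\ldots,\Pi_\ell,\Pi_B$. If there is none, the search \emph{fails after level $\ell$}.
\end{enumerate}
The search \emph{succeeds} if it never fails. Throughout, $|W_\ell|\le k(k+1)/\eps\le2c^6$.

\begin{lemma}\label{lem:success}
If the search succeeds on $x$, then there is a set $W$ with $|W|\le2c^8$ such that at least $q/2$ of the groups over $B_k$ meet more than one class of $\Pi(x_W)$.
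\end{lemma}
\begin{proof}
At least $q/2$ of these groups are rainbow for $\Pi_1,\ldots,\Pi_k$, and each has $k+2$ members. The sets $K_\ell$ and the partitions $\Pi_\ell$ satisfy the hypotheses of Proposition~\ref{prop:separate}, and $k^2+k+1\le c^2$.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $f=f_{k,q}$. Let $O$ be the set of selectors and data variables, and let $g\in\Mb(\TT)$ have marginal $f'$ on $O$. Define a measure on $\RR$ by
\[
\nu(x)=g(x)\min\bigl(1,f(x_O)/f'(x_O)\bigr),
\]
with $\nu(x)=0$ when $f'(x_O)=0$. Then $\nu\le g$, and the marginal of $\nu$ on $O$ is $\min(f,f')\le f$. The total mass of $\nu$ is $1-\TV(f,f')\ge2q^{-1/2}$.

There are at most $N$ pairs consisting of a variable and one of its values. So the number of contexts on at most $2c^8$ variables is at most
\[
\Lambda=(N+1)^{2c^8}.
\]
We bound the $\nu$-mass of each possible result of the search.

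\smallskip
\emph{Failure at the root.} The partition $\Pi_1$ does not depend on $x$. By Lemma~\ref{lem:good}, this event has mass at most $q^{-1/2}$.

\smallskip
\emph{Failure after level $\ell<k$.} Record the word $b$ with $B_\ell=B_b$, the values of the selectors of $B_1,\ldots,B_\ell$, and the context $x_{W_\ell}$. Over all $\ell<k$, there are at most $q^{2k}\Lambda$ records. A record determines the blocks and cuts chosen so far, the candidates, and their cuts. It therefore determines the set of good values for the selector of each candidate.

Fix a record. Failure with this record implies that each of at least $q/2$ specified selectors takes a value outside a specified set of good values. This is an event about $O$. The selectors are independent and uniform under $f$, so by Lemma~\ref{lem:good} the event has $f$-probability at most $q^{-q/4}$. These failures thus have total mass at most $q^{2k}\Lambda q^{-q/4}$.

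\smallskip
\emph{Success.} Record the word $b$ with $B_k=B_b$, the values of the selectors of $B_1,\ldots,B_k$, and a context $x_W$ given by Lemma~\ref{lem:success}. There are at most $q^{2k-2+2c}\Lambda=q^{4k+2}\Lambda$ records. A record determines the groups over $B_k$ and the partition $\Pi(x_W)$.

Fix a record that occurs. Let $E$ be the event that the $k$ selectors and the variables in $W$ take the recorded values. We claim that $\nu(E)\le q^{-q/8}$, and we may assume that $x_W$ has positive probability under $g$.

Assign the classes of $\Pi(x_W)$ independently and uniformly to two sides. A group that meets more than one class is split with probability at least $1/2$. So some assignment splits $r\ge q/4$ groups. From each of these choose one member on each side, forming two vectors $U$ and $V$ of $r$ data variables. By Corollary~\ref{cor:independent}, the vectors $U$ and $V$ are independent under $g$ given $x_W$. Let $\alpha$ and $\alpha'$ be their conditional distributions.

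Under $f$, given the recorded values of the selectors, $U$ equals $V$ and is uniform on $\F_q^r$. Hence $\nu(E\cap\{U\ne V\})=0$, and for each $\xi\in\F_q^r$,
\[
\nu(E\cap\{U=V=\xi\})\le\min\bigl(q^{-r},\alpha(\xi)\alpha'(\xi)\bigr)\le q^{-r/2}\sqrt{\alpha(\xi)\alpha'(\xi)}.
\]
Summing over $\xi$ and using the Cauchy--Schwarz inequality gives $\nu(E)\le q^{-r/2}\le q^{-q/8}$, as claimed.

\smallskip
Adding the three bounds, we obtain
\[
2q^{-1/2}\le q^{-1/2}+\Lambda\,q^{4k+3-q/8}.
\]
Since $q\ge c^{22}$, this gives $\Lambda\ge q^{q/8-4k-4}\ge q^{q/10}$. The theorem follows from $\Lambda\le N^{4c^8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-lower}]
Take the CStree $\TT_{k,q}$ of Proposition~\ref{prop:small} for any prime $q\ge c^{22}$. By perturbing the labels, choose a positive distribution $f\in\MM(\TT_{k,q})$ with $\TV(f,f_{k,q})\le0.005$. Any distribution within distance $0.99$ of $f$ is within distance $0.995\le1-2q^{-1/2}$ of $f_{k,q}$, so Theorem~\ref{thm:lower} applies. By \eqref{eq:n}, we have $q\ge n^{1/k}/4$ and $q\ge n^{1/(2k)}$. Hence
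\[
q^{\,q/(40c^8)}\ge n^{\,n^{1/k}/(320kc^8)}\ge n^{\,n^{1/k}/(320c^9)}.\qedhere
\]
\end{proof}

\begin{remark}
Balancedness cannot be dropped from Theorem~\ref{thm:lower}. Take the selectors and the group values as independent source variables. A Boolean circuit of size $n^{O(1)}$ computes the data variables from them. With one hidden variable for each gate, this represents $f_{k,q}$ by a DAG model of width two and polynomial size. So the cost comes from asking for short contexts and decomposability together.
\end{remark}

\subsection{A matching upper bound}
A \emph{sum-product network} is a circuit in which each gate computes a nonnegative function of a nonempty set of variables, its \emph{scope}. An input gate is a function of one variable. A product gate multiplies two children with disjoint scopes, and its scope is their union. A sum gate forms a nonnegative linear combination of children that all have the same scope as the gate.

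\begin{lemma}\label{lem:circuit}
A distribution represented by a balanced CStree of size $N$ is computed by a sum-product network with at most $N^2$ gates.
\end{lemma}
\begin{proof}
Fix values of the labels. Let $S$ be a stage of $X_v$ with context $x_C$, and let $D_S$ be as in the proof of Lemma~\ref{lem:balanced}. On the outcomes satisfying $x_C$, the product $F_S=\prod_{u\in D_S}\theta_u$ is a function of $x_{D_S}$.

Add $x_v=a$ to the context. Then $D_S\setminus\{v\}$ is a union of components of $G_x-(C\cup\{v\})$, and these depend only on $S$ and $a$. Let $D'$ be one of them and let $v'=\min D'$. All neighbors of $D'$ outside $D'$ lie in $C\cup\{v\}$. So $D'=D_x(v')$ and $\pa_x(v')\subseteq C\cup\{v\}$. Hence $S$ and $a$ determine the stage $S'$ of $X_{v'}$, and $D'=D_{S'}$. We obtain
\[
F_S=\sum_{a\in[d_v]}\theta_{S,a}\,\mathbf 1[x_v=a]\prod_{S'}F_{S'},
\]
where the scopes in each term partition $D_S$. The same argument with the empty context writes the joint distribution as a product of functions $F_S$.

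This network has at most $N/2$ sum gates, $N$ input gates and $(N+1)(p-1)$ product gates. Since $p\le N/2$, the total is at most $N^2$. Every gate computes a probability distribution on its scope. To sum out the hidden variables, replace each gate whose scope is entirely hidden by the constant $1$, and delete these factors.
\end{proof}

The next lemma is the depth reduction of \cite{VSBR83} in the form we need; compare \cite{RY08,T15,YZ24}. Write $[\gamma]$ for the function at a gate $\gamma$, and $|\gamma|$ for the size of its scope. To a directed path from $\gamma$ down to a gate $\delta$, attach the product of the coefficients of its sum edges and of the functions at the children it passes by at product gates. Let $[\gamma:\delta]$ be the sum of these products over all such paths, so that $[\gamma:\gamma]=1$. This is a nonnegative function whose scope is that of $\gamma$ with that of $\delta$ removed. We call the functions $[\gamma]$ and $[\gamma:\delta]$ \emph{pieces}. Pieces with empty scope are treated as coefficients.

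\begin{lemma}\label{lem:depth}
Consider a sum-product network with $s$ gates, and let $r,\lambda\ge1$ be real. Every piece whose scope has size at most $r\lambda$ is a nonnegative combination of at most $s^{4r}$ products of pieces. In each product, the scopes have size at most $\lambda$ and partition the original scope.
\end{lemma}
\begin{proof}
We first write a piece with scope of size $m\ge2$ as a sum of at most $s^2$ products of pieces with scopes of size at most $m/2$. For the piece $[\gamma]$ we have
\begin{equation}\label{eq:halve}
[\gamma]=\sum_\delta[\gamma:\delta]\,[\delta']\,[\delta''].
\end{equation}
Here $\delta$ ranges over the product gates at or below $\gamma$ with $|\delta|>m/2$ whose children $\delta',\delta''$ have scopes of size at most $m/2$. Indeed, expand the sum gates, and at a product gate follow the child with scope larger than $m/2$ as long as there is one. Such a child is unique, and the process stops at one of these gates $\delta$.

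For the piece $[\gamma:\delta]$, every path from $\gamma$ to $\delta$ has exactly one edge from a product gate $\tau$ to a child $\tau'$ with $|\tau|-|\delta|>m/2\ge|\tau'|-|\delta|$. The child $\tau'$ is determined by $\tau$, since its scope contains that of $\delta$. If $\tau''$ denotes the other child, then
\[
[\gamma:\delta]=\sum_\tau[\gamma:\tau]\,[\tau':\delta]\,[\tau''].
\]
The first two factors have scopes of size at most $m/2$, and $|\tau''|\le m$. If $|\tau''|>m/2$, apply \eqref{eq:halve} to the last factor.

Now start from the given piece. In each term, keep expanding a factor with scope larger than $\lambda$ until none is left. Along one sequence of expansions, the expanded pieces with scope size in $(2^j\lambda,2^{j+1}\lambda]$ have disjoint scopes, because an expansion at least halves the size. There are therefore at most $r/2^j$ of them for each $j\ge0$. So each sequence has at most $2r$ expansions, and each expansion has at most $s^2$ terms.
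\end{proof}

It remains to turn nested mixtures into a balanced CStree. We use the usual interpretation of mixture components as values of hidden variables, as in \cite{ZMP15}.

\begin{proposition}\label{prop:upper}
Let $f$ be a distribution of $n\ge2$ variables, each with at most $d$ values, that is computed by a sum-product network with $s$ gates. For every $k\ge1$, it is represented by a balanced CStree of width at most $k$ and size at most $2nd\,s^{4kn^{1/k}}$.
\end{proposition}
\begin{proof}
Put $r=n^{1/k}$ and $M=\lfloor s^{4r}\rfloor$. Normalize each nonzero piece to a probability distribution on its scope. Let $\ell\in[k]$. By Lemma~\ref{lem:depth}, each normalized piece with scope of size at most $r^{k-\ell+1}$ is a mixture of products of normalized pieces with scopes of size at most $r^{k-\ell}$. Fix such a mixture for each piece and each $\ell$. By repeating a term with weight zero, arrange that it has exactly $M$ terms.

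Introduce hidden variables $H_{\ell,i}$ with values in $[M]$, for $\ell\in[k]$ and $i\in[n]$. Let $H_{k+1,i}$ be the $i$th variable of $f$. Order all variables by increasing $\ell$. An outcome determines pieces $P_0(i),\ldots,P_k(i)$ whose scopes contain $i$, as follows. Put $P_0(i)=f$. The \emph{switch} of $P_{\ell-1}(i)$ is $H_{\ell,j}$, where $j$ is the smallest index in its scope. The value of the switch selects a term of the mixture for $P_{\ell-1}(i)$, and $P_\ell(i)$ is the factor of that term whose scope contains $i$. The scope of $P_k(i)$ is $\{i\}$.

The stage of $H_{\ell,i}$ is found by reading the switches of $P_0(i),\ldots,P_{\ell-2}(i)$ in order. These $\ell-1\le k$ values determine $P_{\ell-1}(i)$. For $\ell\le k$, give $H_{\ell,i}$ the mixture weights of $P_{\ell-1}(i)$ if it is the switch of this piece, and the uniform distribution otherwise. Give $H_{k+1,i}$ the distribution $P_k(i)$. This samples from the nested mixtures, so the marginal of the last $n$ variables is $f$.

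If $j$ lies in the scope of $P_{\ell-1}(i)$, then $P_h(j)=P_h(i)$ for all $h<\ell$. So each switch in the list read for a variable has all earlier switches of that list as parents. All local DAGs are therefore perfect, and the CStree is balanced. Its size is at most $n(M+\cdots+M^k+dM^k)\le2ndM^k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:intro-upper}]
Apply Lemma~\ref{lem:circuit} and Proposition~\ref{prop:upper}, with $s\le N^2$, $2n\le N$ and $d\le N$. The resulting size is at most $N^{2+8kn^{1/k}}\le N^{10kn^{1/k}}$.
\end{proof}

For fixed $k$, the smallest balanced CStree of width at most $k$ that represents $f_{k,q}$ therefore has size $n^{\Theta(n^{1/k})}$ as $q\to\infty$. Since our constants are polynomial in $k$, we may also let $k$ grow with $n$.

\begin{corollary}\label{cor:threshold}
A distribution on $n$ variables that is represented by a balanced CStree of size $n^{O(1)}$ is also represented by one of width $O(\log n/\log\log n)$ and size $\exp(O(\log^3n))$. Conversely, fix $L\ge1$. For infinitely many $n$ there is a distribution, in the closed model of a balanced CStree on $n$ variables of size at most $n^9$, such that every balanced CStree of size at most $\exp(\log^Ln)$ representing it has width $\Omega_L(\log n/\log\log n)$.
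\end{corollary}
\begin{proof}
For the first statement, take $k=\lceil\log n/\log\log n\rceil$ in Theorem~\ref{thm:intro-upper}, so that $n^{1/k}\le\log n$. For the second, let $k$ tend to infinity and take $f_{k,q}$, where $q$ is a prime between $c^{L+22}$ and $2c^{L+22}$. By \eqref{eq:n}, we have $\log n=\Theta_L(k\log k)$, so $k=\Theta_L(\log n/\log\log n)$. By Theorem~\ref{thm:lower}, a representation of width at most $k$ and size $N$ satisfies $\log N\ge c^{L+14}/40$. This exceeds $\log^Ln$ for large $k$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:circuit} and Proposition~\ref{prop:upper} with $k=\lceil\log_2n\rceil$ show that decomposable CSmodels with hidden variables and sum-product networks simulate each other with quasi-polynomial overhead. We do not know whether polynomial overhead suffices when the width is unrestricted.
\end{remark}

\end{document}
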